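# Sharp Dimension-Free Approximation and Universality in Hamilton-Jacobi Reachability for Decoupled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi reachability certifies safety by solving a differential game, at a cost exponential in the state dimension. One might expect this cost to disappear for decoupled systems, whose subsystems have separate states and inputs and whose target is a product set. In this paper, we determine what decoupling provides over a finite horizon. First, suppose that the players' inputs enter additively, with uniform speed and Lipschitz bounds. Then at every state, some $k$ subsystems determine the value from the safe side to within $O(1/\log^* k)$, whatever the number and dimensions of the subsystems. This iterated-logarithm rate is optimal when the dimensions are unrestricted. For a fixed dimension bound of at least two, the worst error lies between two negative powers of $\log k$, and with one player it is $\Theta(1/k)$. Second, consider scalar subsystems that move forward at speeds chosen from intervals, with finite unions of rational intervals as targets. We show that the rational slices of their reachable sets are precisely the effectively closed subsets of a cube. Hence, for one fixed system of this kind, exact reachability is undecidable, and no finite algebraic min-max formula reconstructs the reachable set from the subsystem solutions.

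## I. Introduction

Many safety questions in robotics and aviation are differential games. Player 1 steers a system away from a target set of unsafe states, and Player 2, an adversary or disturbance, steers it toward that set. The backwards reachable set consists of the states from which Player 2 can force a visit to the target at some time within the horizon. It is obtained from the viscosity solution of a Hamilton-Jacobi (HJ) equation [2], [3], which can be solved on a grid only in low dimensions.

The usual remedy is decomposition. Projections give conservative approximations [4], and unions of targets and composite tasks are treated in [7], [8]. Under convexity assumptions, [9] bounds the number of pursuers that matter in a reach-avoid game. Chen and Tomlin [1] considered decoupled dynamics with a product target, and proposed to recover the exact solution from one equation per subsystem; see also [5].

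Such a game does split when the arrival time is fixed. However, a union of fixed-time reachable sets can be smaller than the free-time set [6], and the formula of [1] can declare an unsafe state safe (Remark 1). Two questions behind [1] therefore remain. How much optimality is lost when only a few subsystems are treated together? Is some other reconstruction exact? On the second question there are grounds for optimism. Planar fixed-time games with constant polygonal data admit exact constructions [10], and time-bounded reachability is decidable for rectangular hybrid automata with nonnegative rates [11].

This paper answers both questions. For additive inputs with uniform bounds, Theorems 1 and 2 give the worst error of the best $k$-subsystem approximation, independently of the total number of subsystems:

| Class of games | Lower bound | Upper bound |
|---|---|---|
| Two players, any subsystem dimension | $c/\log^*k$ | $C/\log^*k$ |
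| Two players, dimension at most $m$, where $m\ge2$ | $c/\log k$ | $C_m(\log k)^{-1/(4m+1)}$ |
| One player | $c/k$ | $C/k$ |

Theorem 3 shows that the exact problem gains nothing from decoupling. Every effectively closed subset of a cube is a slice of the reachable set of finitely many scalar integrators with a product target. Neither the dynamics nor the target relates one subsystem to another. The requirement of a common arrival time is enough to simulate coupling.

Several tools are borrowed. The discrete guide in Lemma 1 follows Krasovskii and Subbotin [12]. Counting types and using nested sets for tower-size lower bounds are methods from logic [13], [14]. Running a counter machine [15] in bounded time with shrinking steps is an idea from hybrid systems [11], [16].

## II. Problem Formulation

Time runs forward over $[0,T]$.

**Definition 1 (Decoupled system).** The state is $z=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^{n_i}$, and
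$$\dot x_i=f_i(x_i,u_i,d_i),\qquad i=1,\dots,N. \tag{1}$$
The inputs $u_i$ of Player 1 and $d_i$ of Player 2 are measurable and take values in compact sets $\mathcal U_i,\mathcal D_i$, with no joint constraint. Each $f_i$ is bounded, continuous, and Lipschitz in $x_i$. The target is $\mathcal L=\prod_i\mathcal L_i$, where $\mathcal L_i=\{l_i\le0\}$ and $l_i$ is Lipschitz.

A strategy maps the opponent's input signal to one's own. It is *nonanticipative* if its output up to any time depends only on its input up to that time. The game formed by a nonempty set $S$ of subsystems has value
$$V_S(z)=\inf_\gamma\ \sup_{u(\cdot)}\ \min_{t\in[0,T]}\ \max_{i\in S}\ l_i(x_i(t)), \tag{2}$$
where $\gamma$ ranges over the nonanticipative strategies of Player 2. Write $V=V_{\{1,\dots,N\}}$. The reachable set is $\mathcal V=\{V\le0\}$.

If $S\subset S'$, then $V_S\le V_{S'}$, since a strategy for $S'$ can be used for $S$ by holding the extra inputs of Player 1 constant. Thus
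$$V^{(k)}(z):=\max_{|S|\le k}V_S(z)\le V(z).$$
Our goals are to bound $V-V^{(k)}$ and to describe the sets $\mathcal V$ that can occur. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and let $\log^*k$ be the least $j$ with $\mathrm{tow}(j)\ge k$. We refer to Player 1 as "she" and to Player 2 as "he".

**Remark 1.** The algorithm of [1] returns $\min_{s\in[0,T]}\max_iW_i(s,x_i)$, where $W_i(s,\cdot)$ is the value of subsystem $i$ with payoff $l_i(x_i(s))$. Take $\dot x_1=u_1\in[1,2]$, $x_1(0)=0$, $l_1=|x_1-10|-1$ and $T=10$, with a second subsystem at rest and $l_2=-1$. Every trajectory reaches $x_1=10$, so $V=-1$. The algorithm returns $\min_s\max\{|s-10|,|2s-10|\}-1=7/3$. Truncating $l_1$ to make it bounded changes nothing.

## III. Solution

The following assumption covers systems that are affine in the inputs, under the stated bounds.

**Assumption 1.** We have $f_i=f_i^1(x_i,u_i)+f_i^2(x_i,d_i)$. In some norm on $\mathbb R^{n_i}$, both terms are bounded by $M$ and $\Lambda$-Lipschitz in $x_i$, and $l_i$ is 1-Lipschitz.

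In this section, $C$ denotes constants that depend only on $M,\Lambda,T$.

### A. HJ Reachability: Turn-Based Formulation

Fix the initial state and an integer $r\ge1$, and put $h=T/r$. Choose an $h^2$-net $X_i$ of the ball of radius $2T(M+T)$ about $x_i(0)$, with $x_i(0)\in X_i$ and $|X_i|\le(Cr^2)^{n_i}$.

A *move* of Player 1 from $x\in X_i$ selects $v\in\operatorname{conv}f_i^1(x,\mathcal U_i)$ and rounds $x+hv$ to a nearest point of $X_i$, with ties broken in a fixed way. Moves of Player 2 use $f_i^2$ and $\mathcal D_i$. In each of $r$ rounds, Player 1 moves in every subsystem of $S$, and then Player 2 does. Play stays in the ball. The payoff is the minimum of $\max_{i\in S}l_i$ over the $2r+1$ positions. Let $\tilde V_S$ be the value of this finite game.

**Lemma 1.** Under Assumption 1, $|V_S-\tilde V_S|\le C/r$ for every $S$.

*Proof.* Let $I_j=[jh,(j+1)h]$. The averages of $f_i^1(x,u_i(\cdot))$ over an interval are exactly the points of $\operatorname{conv}f_i^1(x,\mathcal U_i)$, and likewise for $f_i^2$. Each player can therefore follow an optimal strategy of the finite game, whose rounds we number from 0:

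- Player 1 realizes her move of round $j$ by an input on $I_j$. She then converts Player 2's input on $I_j$ into his move of that round.
- Player 2 converts Player 1's input on $I_j$ into her move of round $j$. He realizes his answer on $I_{j+1}$, and plays arbitrarily on $I_0$.

In either case, fix a subsystem, and let $e_j$ be the distance between its true state at time $jh$ and its discrete state after $j$ rounds. Compare the two sums of increments. At most two increments are unmatched, and each has norm at most $Mh$. Matched increments of round $j'$ use the same input, at states at most $e_{j'}+Ch$ apart. Hence
$$e_j\le 2Mh+2jh^2+2\Lambda h\sum_{j'<j}(e_{j'}+Ch).$$
The discrete Gronwall inequality gives $e_j\le Ch$ in every subsystem. States move by at most $Ch$ within a round, so the two payoffs differ by at most $Ch$. ∎

### B. HJ Reachability: Bounded Teams

Mark some points of each $X_i$ as *safe*. A *team* is a collection of subsystems, each at a given position, with $j$ turns left; the parity of $j$ determines who moves. It is *winning* if Player 1 can ensure that some member is safe now and that some member is safe after each remaining turn.

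For $j=0$, the *type* of a position records whether it is safe. For $j>0$, it records this bit together with the set of types reachable in one move. By induction on $j$, whether a team is winning depends only on its multiset of types. Adding members to a winning team keeps it winning.

**Lemma 2.** Suppose that at most $t\ge2$ types occur for each $j\le2r$. Then every winning team with $j$ turns left contains a winning team with at most $t^{2j}$ members.

*Proof.* For $j=0$, keep one safe member. Assume the claim for $j$, put $b=t^{2j}$, and let $X$ be winning with $j+1$ turns left.

**Case 1: Player 1 moves.** After a winning move, at most $b$ members suffice. Keep these and one member that is safe now. Their number is at most $b+1\le t^2b$.

**Case 2: Player 2 moves.** From each type with more than $tb$ members, discard all but $tb$. The remaining team $X'$ has at most $t^2b$ members, and one of them is safe. Suppose that Player 2 can move $X'$ to a team $Y'$ that is not winning.

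For each type from which we discarded members, at least $b$ of the retained members move to a common type. Move the discarded members to that type as well. This is a move from $X$, so the resulting team $Y$ is winning. It contains a winning team $Y''$ with at most $b$ members. Every type that is more frequent in $Y$ than in $Y'$ already occurs at least $b$ times in $Y'$. Thus the multiset of types of $Y''$ is contained in that of $Y'$, and $Y'$ is winning. This contradiction shows that $X'$ is winning. ∎

These lemmas give our first main result.

**Theorem 1.** Under Assumption 1, the following hold for all $N$, all $z$ and all $k\ge2$.

(a) $0\le V-V^{(k)}\le C/\log^*k$.

(b) If all $n_i\le m$, then $V-V^{(k)}\le C_m(\log k)^{-1/(4m+1)}$, where $C_m$ also depends on $m$.

(c) If all $\mathcal U_i$ are singletons, or all $\mathcal D_i$ are, then $V-V^{(k)}\le MT/k$.

*Proof.* Let $\tilde V$ be the value of the finite game with all subsystems, and mark a position safe when $l_i\ge\tilde V$. The full team is winning. By Lemma 2, some $S$ with $|S|\le t^{4r}$ has $\tilde V_S\ge\tilde V$. By Lemma 1,
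$$V-V^{(k)}\le C/r\qquad\text{whenever }k\ge t^{4r}. \tag{3}$$
Small values of $k$ are covered by $V-V^{(1)}\le2MT$, which follows by keeping a subsystem that maximizes $l_i(x_i(0))$.

(a) The numbers of types satisfy $t_0\le2$ and $t_{j+1}\le2^{t_j+1}$, so $t_j+2\le\mathrm{tow}(j+2)$. With $t=\mathrm{tow}(2r+2)$ we get $t^{4r}\le t^t\le\mathrm{tow}(2r+4)$. Apply (3) with $r=\lfloor(\log^*k-5)/2\rfloor$.

(b) Let $Q=\lceil(Cr^2)^m\rceil$. For given $j$, a type is determined by two move relations, a safe set and a position, all on at most $Q$ points. So we may take $t=2^{4Q^2}$, and (3) applies when $\log_2k\ge C_mr^{4m+1}$.

(c) Divide $[0,T]$ into $k$ equal intervals. Given $2M$-Lipschitz functions $g_i(t)$, keep a maximizing index at each midpoint. This lowers $\min_t\max_ig_i(t)$ by at most $MT/k$. If only Player 1 acts, apply this to $g_i=l_i(x_i(\cdot))$ along a nearly optimal trajectory. If only Player 2 acts, apply it to $g_i(t)=\inf_{d_i}l_i(x_i(t))$, for which $V_S=\min_t\max_{i\in S}g_i(t)$. ∎

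### C. Algorithm and Complexity

Given a tolerance $\varepsilon>0$, Theorem 1 justifies the following procedure.

1. Choose $k$ so that the applicable bound is at most $\varepsilon$.
2. Solve the HJ equation for each set of $\min(k,N)$ subsystems.
3. Take the pointwise maximum $V^{(k)}$.

Then $\{V^{(k)}\le-\varepsilon\}\subset\mathcal V\subset\{V^{(k)}\le0\}$. If all $n_i\le m$, there are at most $N^k$ equations, each of dimension at most $km$. The cost is thus polynomial in $N$ for fixed $\varepsilon$ and $m$. With two players, however, $k$ must grow very quickly as $\varepsilon$ decreases.

## IV. Games That Need Many Subsystems

From here on, $|\cdot|$ is the maximum norm.

**Theorem 2.** For each $k\ge2$, there are systems satisfying Assumption 1 with $M=\Lambda=1$ and $T\le5$ for which $V(0)-V^{(k)}(0)$ is at least:

(a) $1/(4\log^*k+8)$, with subsystem dimensions that grow with $k$;

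(b) $1/(12\lceil\log_2(k+1)\rceil)$, with all $n_i\le2$;

(c) $1/(2k)$, with scalar subsystems and no inputs.

*Proof of (a).* Let $A_0=\{2,3,4,5\}$, and let $A_{j+1}$ consist of the subsets of $A_j$ of size $|A_j|/2$. The sizes $4,6,20,\dots$ are even and satisfy $|A_{j+1}|\ge2^{|A_j|/2}$. Checking $j=1,2$ and using induction gives $|A_j|\ge4\,\mathrm{tow}(j-1)$. Put $r=\log^*k+1$, so that $|A_r|>k$. A *chain* is a sequence $a=(a_r,\dots,a_0)$ with $a_r\in A_r$ and $a_j\in a_{j+1}$. Let $\delta=1/(2r+2)$ and $T=5$.

There is one *leader* subsystem, and one *follower* for each $b\in A_r$. Each has a clock $\theta$ with $\dot\theta=1$, and blocks $y^j\in\mathbb R^{A_j}$, $0\le j\le r$, with $|\dot y^j|\le1$. Player 1 controls the leader's blocks $j<r$, and Player 2 controls all other blocks. Block $j$ has *deadline* $s=2(r-j)\delta$ in the leader, and $s=2(r-j)\delta+\delta$ in a follower.

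For $c\in A_j$, let $\sigma_c$ have entry $1$ at $c$ and $-1$ elsewhere, and put
$$E_j(c)=|y^j-(\theta-s)\sigma_c|.$$
To *play* $c$ is to rest until time $s$ and then move with velocity $\sigma_c$. A block *shows* $c$ if, at time $s+\delta$, its entries have the strict signs of $\sigma_c$. It shows at most one element. By the speed bound,
$$E_j(c)<\delta\text{ at some time }t\ge1\quad\Longrightarrow\quad\text{the block showed }c. \tag{4}$$
Define the 1-Lipschitz functions of follower $b$ and of the leader by
$$2l_b=\min_{a:\,a_r\ne b}\max\Big\{|\theta-a_0|,\ \max_{j\le r}E_j(a_j)\Big\},$$
$$2l_*=\min_{b\in A_r}\max\Big\{E_r(b),\ \max_{a:\,a_r=b}\min\big(|\theta-a_0|,\ \delta-\max_{j<r}E_j(a_j)\big)\Big\},$$
where $a$ ranges over chains and each function uses its own subsystem's blocks.

**Case 1: Follower $b$ is removed.** Player 2 plays $b$ in block $r$ of every subsystem. In each later block of the followers, he copies what the leader's corresponding block shows, provided that it belongs to his previous choice. Otherwise he plays a fixed element of his previous choice. All followers then play one chain $c$ with $c_r=b$, and their functions vanish at time $c_0$.

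Suppose that at this time a chain $a$ with $a_r=b$ has $\max_{j<r}E_j(a_j)<\delta$ in the leader. By (4), Player 2 copied it, so $a=c$ and $\theta=a_0$. Hence $l_*\le0$. Every set of at most $k$ subsystems omits a follower, so $V^{(k)}\le0$.

**Case 2: All subsystems are present.** For $t\le1$, every follower has $l_b\ge1/2$. If the leader's block $r$ shows nothing, then $l_*\ge\delta/2$ for $t\ge1$ by (4). Suppose it shows $b$, and set $a_r=b$.

Player 1 watches follower $b$. If its block $j\ge1$ shows some $b_j\ne a_j$, she plays an element $a_{j-1}\in a_j\setminus b_j$. One exists because the two sets have equal size, and she sees $b_j$ exactly at her deadline. Otherwise she plays any $a_{j-1}\in a_j$.

Suppose $l_b<\delta/2$ at a time $t\ge1$. By (4), follower $b$ showed a chain $(b_j)$ with $b_r\ne a_r$ and $|t-b_0|<\delta$. By downward induction, $a_j\ne b_j$ for all $j$. Thus $|t-a_0|\ge1-\delta\ge\delta$, and the term indexed by $b$ in $2l_*$ is at least $\delta$. So are the other terms, by (4). Hence $V\ge\delta/2$. ∎

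*Proof of (b).* Let $n=\lceil\log_2(k+1)\rceil$, $\delta=1/(4n)$ and $T=5$. Call the $2n$ points of $\Sigma=\{2\delta,4\delta,\dots,1\}$ *slots*. Each subsystem has a clock $\theta$, and all inputs lie in $[0,1]$. We use:

- one bare clock, with $l=\operatorname{dist}(\theta-4,\Sigma)$;
- $n-1$ subsystems with $\dot y=(1-|\theta-3|)^+u$ and $l=\delta-|\theta-4-y|$;
- for each $B\subset\Sigma$ of size $n$, one subsystem with $\dot y=(1-|\theta-1|)^+d$ and $l=\max\{\delta-|\theta-4-y|,\ \operatorname{dist}(y,\Sigma\setminus B)\}$.

Player 2 fixes his positions in $[0,1]$ by time 2, and Player 1 then fixes hers by time 4.

Since $\binom{2n}{n}>k$, any $k$ subsystems omit some $B$. Player 2 then places each other subsystem $B'$ at a slot of $B\setminus B'$. Some slot $s\notin B$ is at distance at least $\delta$ from all $n-1$ positions of Player 1. All functions are nonpositive at time $4+s$, so $V^{(k)}\le0$.

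In the full game, the payoff is at least $\delta/3$ unless every subsystem $B$ stops within $\delta/3$ of a slot outside $B$. If they all do, these slots form a set contained in no $B$, so there are at least $n+1$ of them. Player 1 occupies the remaining slots. At each time, either the bare clock has $l\ge\delta/3$, or some $y$ lies within $2\delta/3$ of $\theta-4$. Hence $V\ge\delta/3$. ∎

*Proof of (c).* Take $T=1$, $\dot x_i=1$ and $l_i=-|x_i-i/k|$ for $i=0,\dots,k$. Then $V=-1/(2k)$ and $V^{(k)}\le-1/k$. ∎

## V. Vehicles on Separate Tracks

We now turn to exact reachability.

**Definition 2 (Track system).** A track system is a decoupled system with rational horizon and scalar subsystems $\dot x_i=u_i$ or $\dot x_i=d_i$. Each input set is $[1,2]$, $[\frac12,2]$ or $\{1\}$. Each $\mathcal L_i$ is a nonempty finite union of compact rational intervals, and $l_i$ is its signed distance function.

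A *rational slice* of $\mathcal V$ is a set $\{\xi\in[0,1]^p: z_0+A\xi\in\mathcal V\}$ with $z_0$ and $A$ rational. A set $F\subset[0,1]^p$ is *effectively closed* if some program lists open rational boxes whose union is $\mathbb R^p\setminus F$. For example, the part of $\{V\le0\}$ in the cube is effectively closed for any game, coupled or not, whose value function is computable.

Fix such an $F$. We realize it through a sequence of games. In each, *Player 2 wins* if he has a nonanticipative strategy that ensures a payoff of at most $0$. *Player 1 wins* if she has one that ensures a payoff of at least $\eta$, for some $\eta>0$. A game *represents* $F$ if its initial state is a rational affine function of $\xi\in[0,1]^p$, Player 2 wins for $\xi\in F$, and Player 1 wins for $\xi\notin F$.

### A. A Game with a Coupled Target

**Lemma 3.** There are a finite union $R\subset\mathbb R^m\times\mathbb R^m$ of closed rational polyhedral cones and a rational affine map $q_0(\xi)$ such that:

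(i) $|q_0(\xi)|=1/10$ on the cube, and $|w'|=|w|/2$ for $(w,w')\in R$;

(ii) if $\xi\in F$, then $q_0(\xi)$ extends to a sequence $(q_n)_{n\in\mathbb Z}$ with all $(q_n,q_{n+1})\in R$;

(iii) if $\xi\notin F$, there is no such sequence, even for $n\ge0$.

*Proof.* Equip a counter machine with $p$ real registers, initially holding $\xi$. One extra instruction reads a digit from a register $c$. If $c\le\frac12$ it may set $c\leftarrow2c$ and take one branch. If $c\ge\frac12$ it may set $c\leftarrow2c-1$ and take another.

Counter machines can perform any computation [15], so we can program the following loop. Read one digit from every register and run the program that lists the boxes for one more step. Halt if the closed dyadic cube given by the digits lies in a listed box. These cubes contain $\xi$ and shrink to it. So no run halts if $\xi\in F$, and every run halts otherwise.

Encode program lines by distinct rationals in $(0,1]$, and a counter value $n$ by $2^{-n}$. An increment halves this number. The zero branch requires it to equal 1. The decrement branch requires it to be at most $\frac12$ and doubles it. The step relation is therefore a finite union of closed rational polytopes in $[0,1]^{m-1}\times[0,1]^{m-1}$, and halting configurations have no successor. Add all pairs $(0,c)$, and call the result $R_0$. This gives every configuration an infinite past and leaves forward runs unchanged. Set
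$$R=\{(\rho(1,c),\tfrac\rho2(1,c')):\rho\ge0,\ (c,c')\in R_0\}$$
and $q_0=\frac1{10}(1,c_0)$, where $c_0$ is the initial configuration. ∎

A *runner* is a coordinate that starts in $[-1,1]$ and whose speed in $[1,2]$ is chosen by one player, its owner. A *lattice form* is an expression built by $\max$ and $\min$ from finitely many rational affine functions, its *atoms*.

**Lemma 4.** Some game with finitely many runners, whose payoff is a lattice form in their positions at time 1, represents $F$.

*Proof.* We use coordinates $y$ with velocities in $[-1,1]$; the substitution $x=y/2+3t/2$ turns them into runners. For $j=0,1$, Player 1 controls $a_j,\bar a_j\in\mathbb R$, and Player 2 controls $b_j,\bar b_j\in\mathbb R^m$. Put
$$\theta_j=a_j-\bar a_j,\qquad w_j=b_j-\bar b_j,\qquad e_j=b_j+\bar b_j-(a_j+\bar a_j)\mathbf 1.$$
With $\rho=\min(|\theta_0|,|\theta_1|)$, let $\mathcal K$ be the set of $(\theta,w)$ satisfying
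$$\begin{aligned}\theta_0\theta_1>0\text{ and }\rho>|w_0|&\ \Rightarrow\ (w_0,w_1)\in R,\\ \theta_0\theta_1<0\text{ and }\rho>|w_1|&\ \Rightarrow\ (w_1,w_0)\in R.\end{aligned} \tag{5}$$
Let $\Phi=\max\{|e|,\operatorname{dist}((\theta,w),\mathcal K)\}$. The set $\{\Phi=0\}$ is a finite union of closed rational polyhedra, so it equals $\{g\le0\}$ for a lattice form $g$. By compactness, it suffices to prove the lemma for the payoff $\Phi(y(1))$. Start with $\theta=(\frac3{10},0)$, $w_0=q_0(\xi)$, $w_1=0$, $e=0$ and $a_j+\bar a_j=0$.

**Case 1: $\xi\in F$.** Until $\theta$ first vanishes, let $\varphi$ be its continuous polar angle, with $\varphi(0)=0$. When $\theta_j\ne0$, there is a unique $n\equiv j\pmod2$ with $|\varphi-n\pi/2|<\pi/2$. Player 2 maintains $e=0$ and
$$w_j=\min\{1,\ |\theta_j|/|q_n|\}\,q_n.$$
He sets $w_j=0$ when $\theta_j=0$, and keeps $w=0$ after $\theta$ first vanishes.

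The index $n$ changes only at zeros of $\theta_j$, and $|w_j|\le|\theta_j|$. Hence $|w_j(t)-w_j(s)|\le\int_s^t|\dot\theta_j|$. The speeds he needs are at most
$$\tfrac12\big(|\dot a_j+\dot{\bar a}_j|+|\dot a_j-\dot{\bar a}_j|\big)\le1,$$
so the strategy is admissible.

To check (5), let $n\pi/2<\varphi<(n+1)\pi/2$ and $j\equiv n\pmod 2$. If $\rho>|w_j|$, then $w_j=q_n$ and $\rho>|q_{n+1}|$, so $w_{1-j}=q_{n+1}$. After $\theta$ vanishes, (5) holds because $(0,0)\in R$. Thus $\Phi\equiv0$.

**Case 2: $\xi\notin F$.** Say that Player 1 *locks* pair $j$ when she plays $\dot a_j=\dot{\bar a}_j=1$. Then $\theta_j$ is constant and, entry by entry,
$$|\dot w_j|\le(1-\dot b_j)+(1-\dot{\bar b}_j)=-\dot e_j. \tag{6}$$
Let $r_n=2^{-n}/10$. For $n=1,2,\dots$, she moves $\theta_{n\bmod2}$ at unit speed to $\pm3r_n$ while locking the other pair. The signs are $+,-,-,+,+,-,-,\dots$, so $\theta$ spirals through the quadrants. All these moves together take time $9/10$.

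Suppose that $\Phi$ stayed zero. By (6), the locked $w_j$ would be constant during each move. At the end of move $n$ we have $\rho=3r_n>r_{n-1}$. By induction, (5) would then produce a sequence forbidden by Lemma 3(iii). The trajectories of Player 2 form a compact set, so there is an $\varepsilon>0$ such that $\Phi$ reaches $\varepsilon$ along each of them.

When this first happens, Player 1 abandons the spiral. If an entry of some $e_j$ is at most $-\varepsilon/4$, she keeps it so by locking pair $j$. If an entry is at least $\varepsilon/4$, she keeps it so by playing $\dot a_j=\dot{\bar a}_j=-1$. Otherwise she locks both pairs. By (6), either $|e(1)|\ge\varepsilon/4$, or $w$ moves by at most $\varepsilon/2$. In all cases, $\Phi(y(1))\ge\varepsilon/4$. ∎

### B. Removing the Coupling

A *race* has finitely many runners, with rational finish lines $D_1\ge10^5$ and $D_{i+1}\ge10^5D_i$. Its payoff is a lattice form in the finishing times $\tau_i$. Runners keep moving after they finish. New runners below start at 0 and can be given arbitrarily distant finish lines, so the separation condition can always be met.

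A runner at position $x<D$ at time $t$ can finish at any time between
$$\alpha=t+(D-x)/2\qquad\text{and}\qquad\beta=t+D-x.$$
Since $2\alpha-\beta=t$, for any numbers $A,B$ we have
$$\max\{\alpha-A,\ B-\beta\}\ge\tfrac13\big(t-(2A-B)\big). \tag{7}$$
Thus, after time $2A-B$, the runner cannot retain both the option of finishing by $A$ and the option of finishing no earlier than $B$. We call the point $(t,x)$ at which $(\alpha,\beta)=(A,B)$ the *fork* $(A,B)$.

**Lemma 5.** Some race represents $F$.

*Proof.* Write the payoff of Lemma 4 as $\max_k\min_j\ell_{kj}(x(1))$, and give its runners finish lines. Then
$$D_i-2(\tau_i-1)\le x_i(1)\le D_i-(\tau_i-1).$$
Obtain $\hat\ell_{kj}(\tau)$ from $\ell_{kj}$ by replacing each $x_i(1)$ with the bound that is less favorable to its owner. The owner can make that bound exact by running at the appropriate extreme speed after time 1.

Add a *selector* runner of Player 1 for each $k$, and one of Player 2 for each $j$. For each selector, choose $(A,B)$ to have the fork $(t,x)=(1,\frac32)$. Using Player 1's selectors, put
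$$s_k=\min\Big\{A_k-\tau_k,\ \min_{k'\ne k}(\tau_{k'}-B_{k'})\Big\}.$$
Define $s'_j$ in the same way from Player 2's selectors. By (7), at a time $t\le2$, at most one $k$ can still end with $s_k>(1-t)/3$. The same holds for $s'_j$. The new payoff is
$$\max_k\min\Big\{s_k,\ \min_j\max\{-s'_j,\ \hat\ell_{kj}\}\Big\}.$$

Suppose Player 2 wins the old game. He follows his strategy until time 1, with his selectors at speed $\frac32$. At that time at most one $k$ can still have $s_k>0$. If there is one, he chooses $j$ with $\ell_{kj}(x(1))\le0$. He runs selector $j$ at speed 2 and his other selectors at speed 1, so $s'_j=0$. He also makes his bounds in $\hat\ell_{kj}$ exact, so $\hat\ell_{kj}\le0$. The payoff is at most 0.

Suppose Player 1 wins the old game with margin $\eta$. She follows her strategy until time $1-h$, with her selectors at speed $\frac32$. Some $k$ then has $\min_j\ell_{kj}(x(1-h))\ge\eta-O(h)$. She runs selector $k$ at speed 2 and her other selectors at speed 1, which gives $s_k\ge h/4$. At time $1+h$, all but at most one $j$ are bound to have $-s'_j\ge h/3$. For the remaining $j$, she uses the appropriate extreme speeds from then on and obtains $\hat\ell_{kj}\ge\eta-O(h)$. She wins when $h$ is small. ∎

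Next we reduce linear inequalities to comparisons of two times. The device is a duel in which the player who must commit first loses.

**Lemma 6.** Some race represents $F$ and has only atoms of the form $\tau_i-\tau_j+c$, where $\tau_0:=0$.

*Proof.* We replace atoms in two steps. Since $\max$ and $\min$ are monotone, it suffices to check two properties of each replacement, using only its own new runners. If the atom is at most 0, Player 2 can make the replacement at most 0. If the atom is at least $\eta$, Player 1 can make the replacement at least a positive number that does not depend on the play.

**Step 1.** After multiplication by a positive integer, an atom has the form $\ell=c+\sum_{\nu=1}^n\pm2\tau_{i(\nu)}$, with repetitions allowed. Add $n$ runners of Player 1. Let $\mu_\nu$ be the finishing time of the $\nu$th minus three quarters of its finish line, and let $\mu_0=c$. Replace $\ell$ by the minimum of
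$$\mu_{\nu-1}-\mu_\nu\pm2\tau_{i(\nu)}\quad(\nu=1,\dots,n)\qquad\text{and}\qquad\mu_n.$$
These numbers sum to $\ell$, so their minimum is at most $\ell/(n+1)$. If the new finish lines are distant enough, Player 1 can wait for the old runners to finish and then make the numbers equal.

**Step 2.** Each atom now has the form $\ell=(2a_1-b_1)-(2a_2-b_2)$, where each $a_\nu,b_\nu$ is a constant or a finishing time plus a constant. These quantities are bounded, and are known by some fixed time.

For $\nu=1,2$, add a runner of Player $\nu$, with finishing time $\vartheta_\nu$. Let $(A_\nu^0,B_\nu^0)$ have the fork $(\Theta,\frac32\Theta)$, and put $A_\nu=A^0_\nu+a_\nu$ and $B_\nu=B^0_\nu+b_\nu$. The fork $(A_\nu,B_\nu)$ is at time and position
$$t_\nu=\Theta+2a_\nu-b_\nu,\qquad x_\nu=\tfrac32\Theta+2a_\nu-2b_\nu.$$
Thus $\ell=t_1-t_2$. Let the runner move at speed $\frac32$ until the old runners have finished. For large $\Theta$ it can then still reach this fork, or any fork whose parameters differ by at most 1. Place the new finish lines so far away that neither runner can finish by the time of any of these forks. Replace $\ell$ by
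$$\max\big\{\min(A_1-\vartheta_1,\ B_2-\vartheta_2),\ \ \min(\vartheta_1-B_1,\ \vartheta_2-A_2)\big\}. \tag{8}$$
Its atoms have the required form.

If $\ell\le0$, Player 2 goes to his fork. At time $t_2\ge t_1$, inequality (7) shows that Player 1 is committed to $\vartheta_1\ge A_1$ or to $\vartheta_1\le B_1$. He finishes at $A_2$ in the first case and at $B_2$ in the second. Then (8) is at most 0.

If $\ell\ge\eta$, let $h=\min(\eta,1)/6$. Player 1 goes to the fork $(A_1-h,B_1+h)$, at time $t_1-3h\ge t_2+3h$. By (7), Player 2 is then committed to $\vartheta_2\ge A_2+h$ or to $\vartheta_2\le B_2-h$. She finishes at $B_1+h$ in the first case and at $A_1-h$ in the second. Then (8) is at least $h$. ∎

**Lemma 7.** Some track system, with payoff $\min_t\max_il_i(x_i(t))$, represents $F$.

*Proof.* **Step 1: Gates.** Consider coordinates that start in $[-1,1]$ and have speeds in $[\frac12,2]$. Let $t_i(c)$ be the time at which coordinate $i$ reaches $c$. A *gate* of scale $\Theta$ consists of disjoint nonempty sets $I,J$ of coordinates, with rational marks $c_i\in[\Theta/2,3\Theta]$. Its *margin* is
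$$\max_{i\in I}t_i(c_i)-\min_{j\in J}t_j(c_j).$$
Take finitely many gates whose rational scales are at least $10^5$ and increase by factors of at least $10^5$. Let $\bar\Theta$ be the largest scale, and put $T=20\bar\Theta$. Add a unit-speed clock starting at 0, whose target is the union of the windows $[\Theta/10,20\Theta]$. The target of any other coordinate $i$ is $[-1,200\bar\Theta]$ with one interval removed for each gate that contains $i$. We remove $(\Theta/100,c_i)$ if $i\in I$, and $(c_i,100\Theta)$ if $i\in J$.

During the window of a gate, all positions lie in $(\Theta/100,100\Theta)$, and these zones are disjoint for different gates. All marks of the gate are reached during its window. So the state is in $\mathcal L$ at a time $t$ of the window exactly when
$$\max_{i\in I}t_i(c_i)\le t\le\min_{j\in J}t_j(c_j).$$
A trajectory therefore avoids $\mathcal L$ exactly when all margins are positive. By compactness of the set of trajectories, a positive lower bound on the margins gives one on the payoff.

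**Step 2: Construction.** Let the race of Lemma 6 have runners $1,\dots,n$. Write its payoff as the maximum, over $k=1,\dots,K$, of the minimum of a set $\mathcal C_k$ of atoms. Add two runners of Player 1: runner 0 with $D_0=0$, and runner $n+1$ with a distant finish line $D=D_{n+1}$. Put
$$\sigma=\tau_{n+1},\qquad\Delta=\frac D{2K},\qquad\sigma_k=\frac D2+\Big(k-\frac12\Big)\Delta.$$
Take $D$ so large that $\Delta/4-1$ bounds all old finishing times, and all numbers $|\tau_i+c|$ arising from atoms.

Give each runner $i$ a *companion* $i^*$ with the same initial position, owned by Player 1, with speed in $[\frac12,2]$. For $1\le i\le n+1$, add a *recording gate* of scale $D_i$ with margin $t_{i^*}(D_i)-\tau_i$.

Let $v_i=1$ if Player 1 owns runner $i$, and $v_i=2$ otherwise. For each $k$ and each atom $\tau_i-\tau_j+c$ of $\mathcal C_k$, choose a new large scale $\Theta$, and write
$$P_\nu(s)=t_\nu\big(D_\nu+v_\nu(\Theta+s)\big)-\Theta,\qquad Q_\nu(s)=t_{\nu^*}\big(D_\nu+2(\Theta+s)\big)-\Theta.$$
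Add a *test gate* with $I=\{i,n+1\}$, $J=\{j^*,(n+1)^*\}$ and margin
$$\max\{P_i(c),\ P_{n+1}(-\sigma_k-\tfrac34\Delta)\}-\min\{Q_j(0),\ Q_{n+1}(-\sigma_k+\tfrac34\Delta)\}.$$
Its marks lie in $[\Theta/2,3\Theta]$ when $\Theta$ is large. We compare this margin with
$$\max\{\tau_i+c,\ \sigma-\sigma_k-\tfrac34\Delta\}-\min\{\tau_j,\ \sigma-\sigma_k+\tfrac34\Delta\}. \tag{9}$$
If $|\sigma-\sigma_k|\le\Delta/2$, then (9) equals the atom. If $|\sigma-\sigma_k|\ge\Delta$, then (9) is at least 1.

**Step 3: Player 2 wins the race.** He follows his strategy, and moves each of his runners at speed 2 once it has finished. Then $P_\nu(s)\le\tau_\nu+s$. If all recording margins are positive, then also $Q_\nu(s)\ge\tau_\nu+s$, so each test margin is at most (9). Since $\sigma\in[D/2,D]$, some $k$ has $|\sigma-\sigma_k|\le\Delta/2$. Some atom of $\mathcal C_k$ is nonpositive, and so is its test margin. The trajectory meets $\mathcal L$.

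**Step 4: Player 1 wins the race with margin $\eta$.** Let $h=\min(\eta,1)/2$. She follows her strategy, and moves each of her runners at speed 1 once it has finished. Runner $n+1$ moves at speed $\frac32$ until time $\Delta/4$. By then she knows a $k$ for which all atoms of $\mathcal C_k$ are at least $\eta$. The runner can still finish at $\sigma_k$, and she makes it do so.

For $i\ge1$, companion $i^*$ follows $x_i(t)-h\min(t,1)$ until it reaches $D_i$, and then moves at speed 2. Companion $0^*$ always moves at speed 2. The recording margins lie in $[h/2,h]$. Moreover $P_\nu(s)\ge\tau_\nu+s$ and $Q_\nu(s)\le\tau_\nu+s+h$. Each test margin is thus at least (9) minus $h$, which is at least $h$. She wins. ∎

### C. Reachable Sets

We can now state our second main result.

**Theorem 3.** A set $F\subset[0,1]^p$ is a rational slice of the reachable set of some track system if and only if it is effectively closed.

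*Proof.* Let $F$ be effectively closed, and take the system of Lemma 7. If $\xi\in F$, Player 2 wins, so $V\le0$. If $\xi\notin F$, Player 1 has a nonanticipative strategy with margin $\eta>0$. Let her apply its output with delay $h$. Against any $\gamma$, this determines a play, by induction over intervals of length $h$. Her coordinates differ by at most $2h$ from her undelayed response to the same input of Player 2. Thus $V\ge\eta-2h>0$ for small $h$.

Conversely, track systems satisfy Assumption 1. Lemma 1, with rational nets, computes $V$ at rational states to any prescribed accuracy. The function $V$ is 1-Lipschitz, because the dynamics do not depend on the state. A program can therefore list boxes that exhaust $\{\xi:V(z_0+A\xi)>0\}$, together with boxes that exhaust the exterior of the cube. ∎

**Corollary 1.** There is one fixed track system for which it is undecidable whether a given rational state lies in $\mathcal V$. Moreover, $\mathcal V$ is not the zero sublevel set of any function built from the coordinates, real constants and the $W_i$ by finitely many arithmetic operations, compositions, and infima or suprema over finite-dimensional semialgebraic sets.

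*Proof.* Apply Theorem 3 to the effectively closed set
$$F=\{0\}\cup\{2^{-n}:\text{program }n\text{ does not halt}\}.$$
This gives undecidability. Each $W_i(s,x)$ is the maximum or minimum of a piecewise linear function over an interval whose endpoints are affine in $(s,x)$, so it is semialgebraic. By the Tarski-Seidenberg theorem, so is every function built as described. A semialgebraic set meets a line segment in finitely many components, whereas $F$ has infinitely many. ∎

**Corollary 2.** For each $p$, there are one track system and one matrix $A$ such that every compact $G\subset[0,1]^p$ equals $\{\xi\in[0,1]^p:z_G+A\xi\in\mathcal V\}$ for some real vector $z_G$.

*Proof.* Enumerate the open rational boxes as $B_1,B_2,\dots$. Let $F\subset[0,1]^{p+1}$ consist of the pairs $(c,\xi)$ such that $c=\sum_n2\omega_n3^{-n}$ with $\omega_n\in\{0,1\}$, and $\xi\notin B_n$ whenever $\omega_n=1$. This set is effectively closed. Apply Theorem 3, and fix $c$ by taking $\omega_n=1$ exactly when $B_n$ misses $G$. ∎

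**Remark 2.** No subsystem of a track system involves both players, yet both are needed. Whether a trajectory meets $\mathcal L$ depends only on the times at which it passes finitely many endpoints, and the feasible times are described by linear inequalities. If one player owns every subsystem, eliminating these times shows that $\mathcal V$ is a computable finite union of polyhedra.

## VI. Conclusions and Future Work

We have shown that decoupled systems retain a trade-off between complexity and optimality. Under Assumption 1, any fixed accuracy is achieved by conservative subproblems whose size does not depend on the number of subsystems. The optimal uniform error is of order $1/\log^*k$ with two players and $1/k$ with one. Exact reachability is undecidable even for scalar integrators with a product target.

Three questions remain open. Our exponents for bounded subsystem dimension do not match. The number of subsystems in Corollary 1 is large, and we have not tried to minimize it. Finally, Theorem 3 uses targets with several intervals per subsystem, so it does not settle the case in which the target is a single box.
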